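# The Number of Error-Free Bits Needed to Keep Inexact Gradient Methods Synchronized

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several peers minimize a smooth, strongly convex function of $n$ variables with condition number $\kappa$. Each keeps a replica of the decision variable and measures gradients with its own bounded error. We determine how much error-free communication is needed to keep the replicas identical at every iteration until the error floor is reached. In high dimension, the total over the whole run is $\Theta(n\kappa^{1/4})$ bits for deterministic algorithms and $\Theta(n)$ bits for randomized ones. We also give the tight dependence on the accuracy above the floor. One algorithm attains both bounds at the accelerated rate, with a rate per coordinate and iteration that vanishes as $\kappa$ grows. The lower bounds allow arbitrary update rules and interaction, and they persist when the replicas need only be close.

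**Index Terms:** Distributed optimization, inexact algorithms, communication complexity.

## I. Introduction

Many distributed gradient methods give every peer a replica of the decision variable. When the peers observe gradients with different errors, the replicas separate. This happens when peers sense a common physical signal, and when they repeat a computation on different hardware [2]. Error-free communication can restore agreement, but it is expensive.

Ranaweera, Weeraddana, Dharmawansa and Fischione [1] studied this situation under arbitrary bounded errors. They identify *consistency*, meaning equality of the replicas at all iterations, as the property one would like to have. Their algorithm provides something weaker: the replicas drift until a local test triggers exact averaging. They prove linear convergence to an error floor, and their simulations show a trade-off between accuracy and error-free communication. They do not determine how much of that communication is necessary.

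Work on quantized optimization [3], [4] usually sends all gradient information digitally. Closer to our problem are quantizers that use a nearby vector known to the receiver. The lattice scheme of Davies et al. [5] gives all receivers the same output and uses at least a constant number of bits per coordinate. Inside an accelerated method this amounts to order $n\sqrt\kappa$ bits or more. Wyner–Ziv estimators [6] operate at lower rates, but their output depends on the receiver. Coding with a common reconstruction [7] removes that dependence for stochastic sources, without addressing adaptive optimization. Finally, the theory of reproducible optimization [8], [9] bounds the distance between runs that do not communicate.

In this paper, we determine the cost of consistency up to absolute constants in high dimension. An accelerated method tolerates rounding errors about $\kappa^{1/4}$ times larger than the measurement errors, provided that they cancel over time. Agreement on such a coarse rounding is cheap, and the cancellation can be enforced deterministically. Our main result is that no deterministic algorithm does better. Randomization removes the factor $\kappa^{1/4}$, so the two kinds of algorithm are polynomially separated.

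## II. Problem Formulation

There are $N\ge2$ peers, and they minimize $f=\sum_{i=1}^N f_i$ over $\mathbb R^n$. Let $x^\star$ be the minimizer and $f^\star=f(x^\star)$. Norms are Euclidean, and $\mathbb B(y,\sigma)$ is the closed ball with center $y$ and radius $\sigma$.

**AS 1.** Each $f_i$ is $\ell_i$-strongly convex and $L_i$-smooth, with $\sum_i\ell_i\ge\mu>0$ and $\sum_iL_i\le L$. Moreover, $f(0)-f^\star\le\Delta_0$.

**AS 2.** At iteration $k$, peer $i$ holds $x_i^{(k)}$, with $x_i^{(0)}=0$. It observes
$$h_{ij}^{(k)}=\nabla f_j\big(x_j^{(k)}\big)+\epsilon_{ij}^{(k)},\qquad \|\epsilon_{ij}^{(k)}\|\le\epsilon,\qquad \epsilon_{ii}^{(k)}=0,$$
for $j=1,\dots,N$. The errors are chosen by an adversary who knows the functions and the past.

This is the measurement model of [1], and it is the peers' only access to the functions.

After each measurement, the peers may broadcast error-free bits in any number of turns. The bits already sent determine who speaks next and when the exchange ends. Each peer then chooses its next replica. Messages and replicas are arbitrary Borel functions of what the peer has seen and of the problem parameters. A randomized algorithm may also use shared coins for all these decisions, drawn afresh after each measurement.

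An algorithm stops after $K$ iterations. Its *cost* $B$ is the largest total number of bits sent in a run. A run is *$\rho$-successful* if
$$\|x_i^{(k)}-x_j^{(k)}\|\le\rho\quad\text{and}\quad f\big(x_i^{(K)}\big)-f^\star\le\Delta\qquad\text{for all } i,j \text{ and all } k\le K .$$
Consistency is the case $\rho=0$. We put
$$\kappa=L/\mu,\qquad \delta=(N-1)\epsilon,\qquad \omega=\delta/\sqrt{\mu\Delta}.$$
When all replicas equal $x$, the aggregate $h_i=\sum_jh_{ij}$ satisfies
$$\|h_i-\nabla f(x)\|\le\delta. \tag{1}$$
The usual error floor for such gradients is of order $\delta^2/\mu$, which corresponds to $\omega$ of order one.

Throughout, $\epsilon>0$, $\kappa\ge2^{10}$ and $\Delta_0\ge10^4\Delta$. The constants $c,C$ and those in $O(\cdot)$ are absolute.

## III. Algorithm Development

We first show how peers holding nearby vectors can agree on a coarse rounding.

### A. Common Rounding at Low Rate

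A sender knows $y,w\in\mathbb R^n$. A receiver knows only some $y'$ with $\|y-y'\|\le d$. A *common rounding of radius $\sigma$* uses one message from the sender, after which both parties know the same point $q$, with
$$\|q-y\|\le\sigma,\qquad\langle q-y,w\rangle\le0. \tag{2}$$
Neither the message nor the sender's $q$ depends on $y'$, so one message serves all receivers.

**Lemma 1.** *Let $\sigma,d>0$ and $\lambda\ge1$.*

1. *There is a deterministic common rounding with $O(nd/\sigma+\log 2n)$ bits.*
2. *There is a randomized common rounding with $O(nd^2/\sigma^2+\lambda)$ bits that fails with probability at most $4e^{-\lambda}$ for each $(y,w,y')$.*

The construction builds on random ball carving [10], [11], and is related to Poisson matching [12]. All lemmas are proved in the Appendix.

### B. Algorithm and Its Convergence Analysis

We apply the rounding inside an accelerated projected method [13], [14]. Restarting such a method to reach the error floor is a known technique [15]. Peer 1 privately chooses the direction $w$ in (2) so that the rounding errors cancel. Let
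$$T=\lceil12\sqrt\kappa\rceil,\qquad a_t=\frac{t}{4L},\qquad A_t=\sum_{s\le t}a_s=\frac{t(t+1)}{8L}.$$

**Algorithm 1: Consistent accelerated descent**

Start with $z_0=0$ and $R=\sqrt{2\Delta_0/\mu}$, and repeat the following stage.

1. Set $u_0=z_0$ and $\sigma=\mu R\sqrt T/100$. Peer 1 sets $b_0=0\in\mathbb R^n$ and $\alpha_0=0$.
2. For $t=1,\dots,T$:
   - All peers take $x_t=(A_{t-1}u_{t-1}+a_tz_{t-1})/A_t$ as their replica and measure.
   - Peer 1 sends a common rounding $q_t$ of $y_t=h_1$, with radius $\sigma$, $d=2\delta$ and $w_t=R^2b_{t-1}+\alpha_{t-1}(z_0-z_{t-1})$. Peer $i$ decodes it using $h_i$.
   - With $\xi_t=q_t-y_t$, peer 1 sets $b_t=b_{t-1}+a_t\xi_t$ and $\alpha_t=\alpha_{t-1}+a_t\langle\xi_t,z_0-z_{t-1}\rangle$.
   - All peers project $z_{t-1}-a_tq_t$ onto $\mathbb B(z_0,R)$ to obtain $z_t$, and set $u_t=(A_{t-1}u_{t-1}+a_tz_t)/A_t$.
3. If $\mu R^2/8\le\Delta$, output $u_T$. Otherwise set $z_0\leftarrow u_T$ and $R\leftarrow R/2$.

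For $\omega>1/50$ we use an *all-peer variant*. Each peer $j$ sends a common rounding of its exact gradient $\nabla f_j(x_t)$, with radius $\sigma/N$, $d=\epsilon$, and its own variables $b,\alpha,w$. Peer $i$ decodes it using $h_{ij}$. The vector $q_t$ is the sum of the $N$ roundings.

**Proposition 1.** *Suppose AS 1 and AS 2 hold. Let $\nu=1$ if $\omega\le1/50$, and $\nu=N$ otherwise. Algorithm 1 stops after $K=O(\sqrt\kappa\log(\Delta_0/\Delta))$ iterations.*

1. *With deterministic rounding, every run is $0$-successful, and*
$$B=\nu\cdot O\big(n\kappa^{1/4}\omega+K\log 2n\big).$$
2. *For any $\eta\in(0,1)$, randomized rounding gives a $0$-successful run with probability at least $1-\eta$, and*
$$B=\nu\cdot O\big(n\omega^2+K\log(NK/\eta)\big).$$

The proof rests on the following property of one stage.

**Lemma 2.** *Suppose $\|z_0-x^\star\|\le R$ and every rounding in the stage succeeds. When peer 1 is the only sender, suppose also that $\delta\le\mu R/70$. Then $f(u_T)-f^\star\le\mu R^2/8$.*

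*Proof of Proposition 1.* There are $O(\log(\Delta_0/\Delta))$ stages. By the stopping rule, each has $\mu R\ge\sqrt{2\mu\Delta}$. Hence $\delta/(\mu R)\le\omega/\sqrt2$, which is at most $1/70$ when $\omega\le1/50$.

By (1), $\|h_1-h_i\|\le2\delta$. Thus the replicas stay equal as long as the roundings succeed. The same holds in the all-peer variant by AS 2. Strong convexity gives $\|z_0-x^\star\|\le R$ in the first stage. Together with Lemma 2, it gives $\|u_T-x^\star\|\le R/2$. By induction, Lemma 2 applies in every stage, and the output has error at most $\Delta$.

With one sender and deterministic rounding, a stage costs
$$T\cdot O\Big(\frac{n\delta}{\sigma}+\log2n\Big)=O\Big(n\sqrt T\,\frac{\delta}{\mu R}+T\log2n\Big).$$
With randomized rounding, it costs $O(n\delta^2/(\mu R)^2+T\lambda)$. In both cases the first terms form a geometric series over the stages, whose sum is of the order of its last term. Taking $\lambda=\ln(4N^2K/\eta)$ bounds the total failure probability by $\eta$.

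The all-peer variant sends $N$ messages per iteration. Each has mismatch-to-radius ratio $N\epsilon/\sigma\le2\delta/\sigma$, so the bounds are multiplied by $N$. ∎

**Remark 1.** For $\omega\le1/50$ the algorithm uses only (1), so it extends to any connected graph without a bound on the gradients. On a spanning tree, each peer passes to each neighbor its own gradient plus what it measured from its other neighbors. If each link adds an error of at most $\epsilon$, then (1) holds. The bits of peer 1 are relayed along the tree.

## IV. Optimality of the Algorithm

We now consider arbitrary algorithms. The replicas may differ by a fixed fraction of $\delta/L$, which is the order of the drift that one uncorrected gradient step can produce.

**Proposition 2.** *There are absolute constants $c,C>0$ such that the following hold with $\rho=c\delta/L$.*

1. *Let $\omega\le\kappa^{1/4}$ and $n\ge2(NK+\sqrt\kappa)$. If a deterministic algorithm is $\rho$-successful in every run allowed by AS 1 and AS 2, then*
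$$B\ge c\,n\kappa^{1/4}\omega-C\sqrt\kappa\log 2K .$$
*This many bits are sent in some run in which all measurements are exact.*
2. *Let $\omega\le1$. If a randomized algorithm is $\rho$-successful with probability at least $2/3$ for all admissible functions and adversaries, then*
$$B\ge c\,n\omega^2-C.$$

Fix the other parameters, with $\omega\le1/50$, and any iteration budget at least that of Proposition 1. For all sufficiently large $n$, the minimum costs are therefore
$$\boxed{\;B_{\rm det}=\Theta\Big(n\,\kappa^{1/4}\frac{\delta}{\sqrt{\mu\Delta}}\Big),\qquad B_{\rm rand}=\Theta\Big(n\,\frac{\delta^2}{\mu\Delta}\Big).\;}$$
For a fixed number of peers, the deterministic formula remains tight below the floor, down to $\Delta=\delta^2/(\mu\sqrt\kappa)$.

A local trigger can be simulated with one flag bit per peer and iteration. In high dimension, triggering therefore saves at most a constant factor over the fixed schedule of Algorithm 1.

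### A. Deterministic Algorithms

We use a smoothed resisting oracle in the tradition of [16], [17]. It reveals about $\sqrt\kappa$ directions, one at a time. A new direction appears only after the replicas have aligned with the current one. Until then, the gradient is a Lipschitz function of the current direction, so small errors can disguise it as a nearby one.

Rescaling $x$ and $f$ preserves $\kappa$, $\omega$, $\Delta_0/\Delta$ and $\rho L/\delta$. We may thus assume
$$L=4,\qquad\mu=4/\kappa,\qquad\Delta=m:=\lfloor\sqrt\kappa/32\rfloor .$$
Then $\delta=2\omega\sqrt{m/\kappa}$. Since $\sqrt\kappa/64\le m\le\sqrt\kappa/32$ and $\omega\le\kappa^{1/4}$,
$$\delta\le1,\qquad m\delta\ge\kappa^{1/4}\omega/256. \tag{3}$$

On $\mathbb R^m$, define
$$F(s)=\max_{1\le j\le m}\Big\{s_j-2j+\sum_{i>j}(s_i)_+\Big\},\qquad\Phi(r)=\min_s\Big\{F(s)+\tfrac12\|s-r\|^2\Big\}.$$
A *chain* is a list of at most $m$ pairs $(v_j,E_j)$. The $E_j$ are mutually orthogonal subspaces of $\mathbb R^n$, and $v_j\in E_j$ satisfies $\frac12\le\|v_j\|\le1$. With $P_j$ the projection onto $E_j$, put
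$$r_j(x)=\langle v_j,x\rangle+\tfrac14\Big(\sqrt{1+\|P_jx\|^2}-1\Big).$$
Put $r_j\equiv0$ for indices beyond the length of the chain. The chain defines $\varphi(x)=\Phi(r(x))$ and the instance
$$f_i(x)=\frac{\mu}{2N}\|x\|^2+\frac{\varphi(x)}{N-1}\quad(i<N),\qquad f_N(x)=\frac\mu{2N}\|x\|^2. \tag{4}$$

**Lemma 3.**

1. *For every chain, $\varphi$ is convex and $2$-smooth, and $f(0)-f^\star\le515m$. In particular, AS 1 holds. If the chain has length $m$, then $f^\star\le-8m$.*
2. *Suppose $r_j(x)=0$ for all $j>l$, and*
$$\langle v_l,x\rangle\ge-\tfrac18\|P_lx\|-\tfrac34. \tag{5}$$
*Then $f(x)\ge-4m$ and $\nabla\varphi(x)=\sum_{j\le l}\partial_j\Phi(r(x))\nabla r_j(x)$.*
3. *Suppose two chains of length $l$ differ only in their last vectors $v$ and $v'$, and (5) holds at $x$ for both. Then their gradients $\nabla\varphi(x)$ differ by at most $21\|v-v'\|$.*

The next lemma says that a rule which changes little under perturbations of $v$ can align with $v$ only on a small set. Related volume bounds for exact rounding appear in [18].

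**Lemma 4.** *Let $0<\theta\le1/4$, and let $A$ be a Borel subset of the unit ball of $\mathbb R^p$. Let $u$ be a Borel map from $A$ to the unit sphere with $\langle v,u(v)\rangle\le-1/8$. Suppose $\|u(v)-u(v')\|\le\theta/128$ whenever $\|v-v'\|\le\theta$. Then $A$ occupies at most a fraction $2e^{-\theta p/128}$ of the ball.*

*Proof of Proposition 2, part 1.* Put $\theta=\delta/100$, and take $c$ small enough that $24\rho\le\theta/128$. Call a run *exact* if all its measurement errors vanish.

We construct a chain and times $0=k_0<k_1<\dots<k_m\le K$. After phase $l$, the following will hold.

- Every chain that begins with the $l$ chosen pairs produces the same exact run, up to the choice of the replicas at time $k_l$.
- All replicas up to that time lie in $S_l=E_1+\dots+E_l$, and $\dim S_l\le Nk_l+l$.

Both statements hold for $l=0$. Assume they hold for $l-1$. Let $E=S_{l-1}^\perp$, which has dimension at least $n/2$, and let $P$ be the projection onto $E$. For $v\in E$ with $\frac12\le\|v\|\le1$, let *run $v$* be the exact run for the chain extended by $(v,E)$. Let $k(v)$ be the first time $k$ at which
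$$\big\langle v,x_N^{(k)}\big\rangle<-\tfrac18\big\|Px_N^{(k)}\big\|-\tfrac14. \tag{6}$$
Then $k(v)>k_{l-1}$. At any earlier time, every point within $1/4$ of $x_N^{(k)}$ satisfies (5). In particular, all replicas do.

*Step 1: The run can be frozen, and $k(v)\le K$.* Replace $E$ by the span $E_l$ of $v$ and the projections $Px_i^{(k)}$, for all $i$ and all $k\le\min\{k(v),K\}$. At these replicas, $r_l$ and $\nabla r_l$ do not change, and $r_j=0$ for every pair appended later. By Lemma 3(2), the gradients measured at times $k_{l-1}\le k<k(v)$ are unchanged by the replacement and by any later pairs. Earlier times are covered by the induction hypothesis.

Suppose (6) never occurs up to time $K$. Complete the chain with unit vectors in new orthogonal lines, which the dimension permits. The run is unchanged, and its output has value at least $-4m$, whereas $f^\star\le-8m$. This contradicts success, since $\Delta=m$.

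Thus $k(v)\le K$, and any choice $v_l=v$, $k_l=k(v)$ preserves the two statements. It remains to find a $v$ for which many bits are sent.

*Step 2: Equal messages force close replicas.* The *label* of $v$ consists of $k(v)$ and the bits sent in run $v$ during iterations $k_{l-1},\dots,k(v)-1$. Suppose $v$ and $v'$ have the same label and $\|v-v'\|\le\theta$.

We build a third admissible run, on the functions of run $v$. Up to the choice of the replicas at time $k(v)$, peers $i<N$ will see what they see in run $v$, and peer $N$ will see what it sees in run $v'$.

Suppose this has been arranged up to the choice of the replicas at time $k\le k(v)$, as it has for $k=k_{l-1}$. The third run can be completed with exact measurements, so all three runs are $\rho$-successful. Consequently, at time $k$, all $2N$ replicas of runs $v$ and $v'$ are within $3\rho\le1/4$ of one another.

If $k<k(v)$, these points satisfy (5) for both $v$ and $v'$. Each $f_j$ is $4/(N-1)$-smooth. By Lemma 3(3), giving peer $N$ its measurements from run $v'$ requires errors of norm at most
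$$\frac{21\theta+12\rho}{N-1}\le\epsilon .$$
Giving the other peers their measurements from run $v$ requires errors of norm at most $3\rho\mu/N\le\epsilon$. Each peer's own gradient is exact, because $f_N$ does not depend on $v$.

Runs $v$ and $v'$ contain the same bits, and hence the same order of speakers. Each speaker therefore sends those bits in the third run as well. This extends the construction to time $k+1$.

It follows that the replicas of peer $N$ in runs $v$ and $v'$ are within $3\rho$ at time $k(v)$.

*Step 3: Counting labels.* Let $z(v)=Px_N^{(k(v))}$ in run $v$, and let $u(v)=z(v)/\|z(v)\|$. By (6), $\|z(v)\|\ge1/4$ and $\langle v,u(v)\rangle\le-1/8$. For $v,v'$ as in Step 2,
$$\|u(v)-u(v')\|\le\frac{2\|z(v)-z(v')\|}{\|z(v)\|}\le24\rho\le\frac{\theta}{128}.$$
By Lemma 4, each label covers at most a fraction $2e^{-\theta n/256}$ of the unit ball of $E$.

The admissible vectors $v$ fill at least half of that ball. If $B_l$ is the greatest length of a bit string in a label, there are at most $K2^{B_l+1}$ labels. Hence
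$$B_l\ge\theta n/256-\log_2(8K).$$
Choose a $v_l$ that attains $B_l$. After $m$ phases, the exact run for the resulting chain contains at least $\sum_lB_l$ bits. The claim follows from (3). ∎

### B. Randomized Algorithms

Here the cost is already incurred in agreeing on the output. We use the hypercontractive method for agreement problems [19], [20].

**Lemma 5.** *Let $X,Y$ be centered, jointly Gaussian vectors in $\mathbb R^n$, each with covariance $(a^2/n)I$, and with cross-covariance $(1-\beta)(a^2/n)I$, where $0<\beta<1$. Two parties, holding $X$ and $Y$ respectively, share independent coins and exchange at most $B'$ bits. If they output the same point of $\mathbb B(X,a/5)$ with probability at least $1/2$, then $B'\ge\beta n/4-2$.*

*Proof of Proposition 2, part 2.* Let $R_*=\sqrt{2\Delta/\mu}$, $a=10R_*$ and $\beta=10^{-5}\omega^2$. Draw $X,Y$ as in Lemma 5. Use (4) with $\varphi(x)=-\mu\langle X,x\rangle$, so that $x^\star=X$. By Markov's inequality, with probability at least $0.97$,
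$$\mu\|X\|^2/2\le\Delta_0,\qquad\|X-Y\|\le\delta/(2\mu). \tag{7}$$

The first party simulates the peers $i<N$. It gives them exact measurements of one another's gradients, and gives $\mu x_1^{(k)}/N$ as the measurement from peer $N$. The second party simulates peer $N$, giving it $\mu x_N^{(k)}/N-\mu Y/(N-1)$ as the measurement from each other peer. The simulation is cut off if it would exceed $B$ bits.

Under (7), and for $c\le1/2$, these measurements are admissible as long as the replicas are within $\rho$. Consider the adversary that supplies them until the replicas separate further, and exact measurements afterwards. Each successful run against this adversary coincides with the simulation. Thus, with probability at least $0.64$,
$$\|x_1^{(K)}-X\|\le R_*,\qquad\|x_1^{(K)}-x_N^{(K)}\|\le\rho .$$

Now round $x_1^{(K)}$ using Lemma 1(2), with $\sigma=R_*$, $d=\rho$ and $\lambda=4$. With probability at least $1/2$, the parties obtain the same point of $\mathbb B(X,2R_*)$. Since $\rho^2/R_*^2\le c^2\omega^2$, Lemma 5 gives
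$$B+O(c^2n\omega^2+1)\ge10^{-5}n\omega^2/4-2 .$$
Taking $c$ sufficiently small completes the proof. ∎

## V. Conclusion

In high dimension, keeping replicas identical until the error floor is reached costs $\Theta(n\kappa^{1/4})$ error-free bits deterministically and $\Theta(n)$ bits with shared randomness. Both costs are attained at the accelerated rate.

These results concern communication only. Our roundings use exhaustive search, and we do not provide an efficient implementation. The lower bounds rely on the measurement model of AS 2, in which gradients are evaluated at the replicas and cannot be re-encoded before the error is added.

## Appendix

### A. Proof of Lemma 1

We may assume $\|w\|=1$, choosing any unit vector if $w=0$. Fix a guard width $\tau>0$, and work on the torus of side $10(\sigma+\tau+d)$. A *list* is an infinite sequence of independent uniform points of the torus, repeated periodically in $\mathbb R^n$. For given $y$ and $y'$, the balls used below together contain at most one copy of each entry.

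A list *fits* $(y,w)$ if its first entry $q$ in $\mathbb B(y,\sigma+2\tau)$ satisfies (2). This has probability $\pi_0/2$, where $\pi_0=(1+2\tau/\sigma)^{-n}$. The parties share $J$ lists. The sender transmits the index of the first list that fits, using $\lceil\log_2J\rceil$ bits. The receiver returns the first entry of that list in $\mathbb B(y',\sigma+\tau)$.

*Part 1.* Take $\tau=d$. If the list fits, then
$$q\in\mathbb B(y',\sigma+\tau)\subseteq\mathbb B(y,\sigma+2\tau),$$
so decoding is correct. We must find fixed lists such that every $(y,w)$ is fitted by one of them.

Let $\gamma=\sigma/(20n)$. Take a $\gamma$-net of the torus and a $(\gamma/\sigma)$-net of the unit sphere. The number $M$ of pairs $(y_0,w_0)$ of net points can be chosen with $\ln M=O(n\log(2n(1+d/\sigma)))$.

Call a list *good* for $(y_0,w_0)$ if its first entry $q$ in $\mathbb B(y_0,\sigma+2\tau+\gamma)$ satisfies
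$$\|q-y_0\|\le\sigma-\gamma,\qquad\langle q-y_0,w_0\rangle\le-2\gamma .$$
By the triangle inequality, a good list fits every $(y,w)$ with $\|y-y_0\|\le\gamma$ and $\|w-w_0\|\le\gamma/\sigma$.

A coordinate of a uniform point of the unit ball has density at most $n/2$, because the ball contains the double cone over its central section. The second condition therefore retains at least a fraction $\frac12-\frac1{19}$ of $\mathbb B(y_0,\sigma-\gamma)$. A list is thus good with probability at least
$$\Big(\frac12-\frac1{19}\Big)\Big(\frac{1-1/(20n)}{1+1/(20n)}\Big)^n\pi_0\ge\frac{\pi_0}3 .$$
For $J=\lceil3(1+\ln M)/\pi_0\rceil$, a union bound shows that some family of $J$ lists contains a good list for every pair. Fix such a family. Then $\log_2J=O(nd/\sigma+\log2n)$.

*Part 2.* Put $t=\sqrt{2\lambda/n}$, $\tau=d^2/(2\sigma)+dt$ and $J=\lceil2\lambda/\pi_0\rceil$. Since $n\tau/\sigma\le nd^2/\sigma^2+\lambda$, the message has the stated length. The probability that no list fits is at most $e^{-\lambda}$. Otherwise, the selected list is distributed as a list conditioned on fitting.

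The part of the unit ball beyond a hyperplane at distance $t$ from the center has relative volume at most $(1-t^2)_+^{n/2}\le e^{-\lambda}$. The point $q$ is uniform in a half of $\mathbb B(y,\sigma)$. Hence, except with probability $2e^{-\lambda}$,
$$\|q-y'\|^2\le\sigma^2+d^2+2\sigma dt\le(\sigma+\tau)^2 .$$

Likewise, all but a fraction $e^{-\lambda}$ of the points of $\mathbb B(y',\sigma+\tau)$ have squared distance from $y$ at most
$$(\sigma+\tau)^2+d^2+2(\sigma+\tau)dt\le(\sigma+2\tau)^2 .$$
So a list enters $\mathbb B(y',\sigma+\tau)\setminus\mathbb B(y,\sigma+2\tau)$ before it enters $\mathbb B(y,\sigma+2\tau)$ with probability at most $e^{-\lambda}$. This event is independent of the position of the first entry in the latter ball, and hence of fitting.

Outside these three exceptional events, the receiver returns $q$. ∎

### B. Proof of Lemma 2

Let $g_t=\nabla f(x_t)$ and $\zeta_t=q_t-g_t$. We have $u_t-x_t=a_t(z_t-z_{t-1})/A_t$ and $La_t^2\le A_t/2$. Smoothness and convexity give
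$$A_t\big(f(u_t)-f^\star\big)\le A_{t-1}\big(f(u_{t-1})-f^\star\big)+a_t\langle g_t,z_t-x^\star\rangle+\tfrac14\|z_t-z_{t-1}\|^2 .$$
Since $x^\star\in\mathbb B(z_0,R)$, the projection step gives
$$a_t\langle q_t,z_t-x^\star\rangle\le\tfrac12\|z_{t-1}-x^\star\|^2-\tfrac12\|z_t-x^\star\|^2-\tfrac12\|z_t-z_{t-1}\|^2 .$$
Also, $a_t\langle\zeta_t,z_{t-1}-z_t\rangle\le a_t^2\|\zeta_t\|^2+\frac14\|z_t-z_{t-1}\|^2$. Combining the three inequalities and summing over $t$ yields
$$A_T\big(f(u_T)-f^\star\big)\le\frac{R^2}2+\sum_ta_t^2\|\zeta_t\|^2+\sum_ta_t\langle\zeta_t,x^\star-z_{t-1}\rangle. \tag{8}$$

Consider the case of one sender. Here $\zeta_t=e_t+\xi_t$, with $\|e_t\|\le\delta\le\sigma$ and $\|\xi_t\|\le\sigma$. The vectors $e_t$ contribute at most $2\delta RA_T$ to the last sum in (8).

For the rounding errors, let $\Psi_t=R^2\|b_t\|^2+\alpha_t^2$. By (2),
$$\Psi_t-\Psi_{t-1}\le2a_t\langle w_t,\xi_t\rangle+2a_t^2R^2\sigma^2\le2a_t^2R^2\sigma^2 .$$
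Using $\sum_ta_t^2\le a_TA_T$, we obtain
$$\sum_ta_t\langle\xi_t,x^\star-z_{t-1}\rangle=\langle b_T,x^\star-z_0\rangle+\alpha_T\le\sqrt{2\Psi_T}\le2R\sigma\sqrt{a_TA_T}. \tag{9}$$
Substitution in (8), together with $12\sqrt\kappa\le T\le13\sqrt\kappa$, gives
$$f(u_T)-f^\star\le\frac{4LR^2}{T^2}+\frac{\sigma^2T}L+2\delta R+\frac{3R\sigma}{\sqrt T}\le\Big(\frac1{36}+\frac{169}{10^4}+\frac1{35}+\frac3{100}\Big)\mu R^2\le\frac{\mu R^2}8 .$$

In the all-peer variant, $e_t=0$ and the total rounding error has norm at most $\sigma$. Inequality (9) holds for each sender with $\sigma/N$ in place of $\sigma$. Summing over the senders gives the same bound without the term $2\delta R$. ∎

### C. Proof of Lemma 3

The function $F$ is convex, and its subgradients lie in $[0,1]^m$. Let $s$ be the minimizer in the definition of $\Phi(r)$. By the standard properties of the Moreau envelope, $\Phi$ is convex and $1$-smooth, and
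$$\nabla\Phi(r)=r-s\in\partial F(s)\subseteq[0,1]^m,\qquad F(s)\le\Phi(r)\le F(r). \tag{10}$$

*Part 1.* The function $\Phi$ is nondecreasing in each coordinate and each $r_j$ is convex, so $\varphi$ is convex. Each $\nabla r_j$ lies in $E_j$, has norm at most $5/4$, and is $\frac14$-Lipschitz as a function of $P_jx$. By orthogonality, $\nabla\varphi=\sum_j\partial_j\Phi\,\nabla r_j$ has Lipschitz constant at most $\frac{25}{16}+\frac14\le2$.

By (10), $f(0)\le0$ and
$$\varphi(x)\ge\max_jr_j(x)-3m\ge\frac1m\sum_j\langle v_j,x\rangle-3m\ge-\frac{\|x\|}{\sqrt m}-3m .$$
Since $1/\mu\le1024m^2$, it follows that $f^\star\ge-3m-1/(2\mu m)\ge-515m$.

For a chain of length $m$, take $x=-a\sum_jv_j/\|v_j\|$ with $a=1/(4\mu m)$. Then $r_j(x)\le-a/4$ for every $j$. Since $1/\mu\ge256m^2$,
$$f(x)\le-\frac a4+\frac{\mu ma^2}2=-\frac1{32\mu m}\le-8m .$$

*Part 2.* Condition (5) implies
$$r_l(x)\ge\tfrac18\|P_lx\|-1. \tag{11}$$
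By (10), $s_l\ge-2$, and $s_j\le0$ for $j>l$. Hence $f(x)\ge F(s)\ge-2l-2\ge-4m$.

Suppose $s_j<0$ for some $j>l$. The $j$th term in the maximum defining $F(s)$ equals $s_j-2j<-2l-2$, so it is inactive near $s$. The other terms involve $s_j$ only through $(s_j)_+$, which vanishes near $s$. Thus $F$ is locally independent of $s_j$. By (10), $s_j=r_j=0$, a contradiction. Therefore $s_j=0$ and $\partial_j\Phi(r)=0$ for all $j>l$.

*Part 3.* The two chains give vectors $r$ and $r'$ that differ only in coordinate $l$, by $\langle v-v',P_lx\rangle$. By orthogonality, their gradients differ by at most
$$\|v-v'\|+\tfrac54\|\nabla\Phi(r)-\nabla\Phi(r')\| .$$
If $\|P_lx\|\le16$, this is at most $21\|v-v'\|$.

Otherwise, (11) gives $r_l,r_l'\ge1$. By (10) and Part 2, both minimizers lie in the set where $s_l\ge0$ and $s_j=0$ for $j>l$. On this set, $F(s)$ equals $s_l$ plus a function of $s_1,\dots,s_{l-1}$. The minimization therefore separates: $s_l=r_l-1$, and the other coordinates of $s$ do not depend on $r_l$. Hence $\nabla\Phi(r)=\nabla\Phi(r')$, and the bound follows. ∎

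### D. Proof of Lemma 4

Put $a=\theta/4$, and let $V$ be the volume of the unit ball. We estimate in two ways the volume of
$$W=\big\{(v,y):\ v\in A,\ \ \|y-v-a\,u(v)\|\le a,\ \ \|y\|^2\le1-\theta/32\big\}.$$

Fix $v\in A$. Then $\|v+a\,u(v)\|^2\le1-a/4+a^2$. At least half of the ball of radius $a$ around this point satisfies
$$\|y\|^2\le1-a/4+2a^2\le1-\theta/32 .$$
Thus $\operatorname{vol}W\ge\frac12a^pV\operatorname{vol}A$.

Next fix $y$, and suppose $(v_0,y)\in W$. Every $v$ with $(v,y)\in W$ is within $2a$ of $y$, and hence within $4a=\theta$ of $v_0$. By the hypothesis on $u$, it lies within $a(1+\theta/128)$ of $y-a\,u(v_0)$. Consequently,
$$\operatorname{vol}W\le(1-\theta/32)^{p/2}(1+\theta/128)^pa^pV^2\le e^{-\theta p/128}a^pV^2 .$$
Comparing the two estimates proves the lemma. ∎

### E. Proof of Lemma 5

Fix the coins so that the success probability remains at least $1/2$. There are at most $2^{B'+1}$ transcripts. Given a transcript, the two outputs are functions of $X$ and of $Y$, respectively.

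Fix a transcript. For a point $q$, let $G_q$ be the set of values of $X$ in $\mathbb B(q,a/5)$ for which the first output is $q$. Let $H_q$ be the set of values of $Y$ for which the second output is $q$. Write $\Gamma$ for the common law of $X$ and $Y$. Its density is at most $(2\pi a^2/n)^{-n/2}$, and the unit ball has volume at most $(2\pi e/n)^{n/2}$. Hence
$$\Gamma(G_q)\le(\sqrt e/5)^n\le e^{-n}.$$

Gaussian hypercontractivity [21], in its two-function form, states that for Borel sets $G$ and $H$,
$$\Pr(X\in G,\ Y\in H)\le\big(\Gamma(G)\Gamma(H)\big)^{1/(2-\beta)} .$$
Since $1/(2-\beta)\ge\frac12+\frac\beta4$, it gives
$$\Pr(X\in G_q,\ Y\in H_q)\le e^{-\beta n/4}\sqrt{\Gamma(G_q)\Gamma(H_q)} .$$

Only countably many $q$ have $\Gamma(G_q)>0$. Success with any other $q$ has probability zero under $\Gamma\otimes\Gamma$, by Fubini's theorem. The same is true under the law of $(X,Y)$, which is absolutely continuous with respect to $\Gamma\otimes\Gamma$.

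The sets $G_q$ are disjoint, as are the sets $H_q$. By the Cauchy–Schwarz inequality, each transcript contributes at most $e^{-\beta n/4}$ to the success probability. Thus $\frac12\le2^{B'+1}e^{-\beta n/4}$, which implies the claim. ∎
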